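\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\wt}[1]{\mathrm{wt}({#1})}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of Optimality for Entanglement-Assisted\\
Repetition and Accumulator Codes on Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai, Brun, and Wilde determined the best minimum distance of a maximal-entanglement stabilizer code on $n\geq 2$ qubits that has either one information qubit or one ebit. The optimal codes form a dual pair, the repetition and accumulator codes. Their distances are $n$ and $2$ for odd $n$, and $n-1$ and $1$ for even $n$. We give a short proof of this theorem directly from the definitions. One circuit constructs the codes for every length. For even $n$, two anticommuting Pauli operators must commute on some qubit, and that one qubit limits the distances of both a code and its dual. A separate short argument shows that the same codes remain optimal when the encoder may be any unitary operator on the $n$ qubits.
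\end{abstract}

\section{Introduction}

A quantum error-correcting code spreads information over many qubits so that noise on a few of them can be undone \cite{Shor95}. Stabilizer codes do this by means of a group of commuting Pauli operators \cite{Got97,CRSS98}. Brun, Devetak, and Hsieh showed that the operators need not commute if the two parties hold Bell pairs, or \emph{ebits}, in advance \cite{BDM06}. An entanglement-assisted quantum error-correcting (EAQEC) code has parameters $[[n,k,d;c]]$ if it uses $n$ channel qubits and $c$ ebits to carry $k$ information qubits with minimum distance $d$. It is \emph{optimal} if no code with the same $n$, $k$, and $c$ has a larger distance.

Every EAQEC code has a dual, in which information qubits and ebits trade places \cite{LBW13}. The basic dual pair consists of the repetition code, with $(k,c)=(1,n-1)$, and the accumulator code, with $(k,c)=(n-1,1)$. Lai and Brun constructed the repetition codes of odd length \cite{LB13}. Lai, Brun, and Wilde then settled the even lengths \cite[Theorems 3--5]{LBW14}. The resulting theorem says that, for stabilizer codes on $n\geq2$ qubits, the optimal parameters are
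\begin{equation}\label{eq:main}
\begin{array}{c|cc}
 & \text{repetition} & \text{accumulator}\\ \hline
n \text{ odd} & [[n,1,n;n-1]] & [[n,n-1,2;1]]\\
n \text{ even} & [[n,1,n-1;n-1]] & [[n,n-1,1;1]]
\end{array}
\end{equation}
and that each row is attained by a dual pair. This is the theorem that we reprove. We do not treat the other bounds in Ref.~\cite{LBW14}.

The original proof for even $n$ has three parts. The construction writes down two $(n-1)\times n$ check matrices and counts ebits with the rank formula of Ref.~\cite{WB08}. The bound for repetition codes sorts the qubits into three classes, determines block by block the binary logical matrix of a hypothetical better code, and finds that its rows have symplectic product $n \bmod 2$. The bound for accumulator codes requires a second analysis of this kind, for the check matrix. Later work quotes the result \cite{LRGL25}, and we know of no shorter published proof of the whole theorem. One can be assembled from a weight congruence and the MacWilliams identity in Ref.~\cite{CRSS98}, and we compare with that route in Remark~\ref{rem:compare}.

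The codes are those of Refs.~\cite{LB13,LBW14}, and the parity obstruction is the one found in Ref.~\cite{LBW14}. Our contribution is to shorten the argument:
\begin{itemize}
\item We prove both nonexistence statements at once. Parity is used at the start, to select one qubit, and the other $n-1$ qubits are never examined again. No normal form, weight identity, or passage from a code to its dual is needed.
\item We obtain all four entries of (\ref{eq:main}) by following two Pauli operators through one circuit, with no check matrix or rank computation.
\item As a supplement, we show that (\ref{eq:main}) remains optimal when the Clifford encoder is replaced by an arbitrary $n$-qubit unitary. The proof of the original theorem does not use this.
\end{itemize}

Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:dual} constructs the codes. Section~\ref{sec:clifford} proves that they are optimal, which completes the proof of (\ref{eq:main}). Section~\ref{sec:unitary} deals with arbitrary unitary encoders, and Section~\ref{sec:discussion} closes with a question.

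\section{Preliminaries}\label{sec:prelim}

A Pauli operator on $n$ qubits is, up to a phase, a product $E=E^{(1)}\otimes\cdots\otimes E^{(n)}$ with each $E^{(j)}\in\{I,X,Y,Z\}$. Its weight $\wt{E}$ counts the factors other than $I$. We write $P_j$ for the operator that acts as $P$ on qubit $j$ and trivially elsewhere. The matrices $X$, $Y$, and $Z$ square to $I$, and any two distinct ones anticommute. We ignore phases when listing the elements of a group, but commutation always refers to the operators themselves. For a group $V$ of Pauli operators, $V^\perp$ is the group of Pauli operators that commute with every element of $V$.

We follow the definitions of Refs.~\cite{BDM06,LBW14}, and need only \emph{maximal-entanglement} codes, those with $c=n-k$. Such a code is given by a Clifford encoder $U$, that is, an $n$-qubit unitary that conjugates Pauli operators to Pauli operators. Alice feeds $k$ information qubits and her halves of $n-k$ ebits $|\Phi_+\rangle=(|00\rangle+|11\rangle)/\sqrt2$ into $U$, and sends the output to Bob. His halves of the ebits are noiseless. If $K$ is the set of inputs that carry information, then the logical group and the simplified stabilizer group are
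\[
\mathcal{L}=U\langle X_j,Z_j: j\in K\rangle U^\dagger,
\qquad
\mathcal{S}'=U\langle X_j,Z_j: j\notin K\rangle U^\dagger .
\]
The minimum distance is the least weight of a nonidentity element of $(\mathcal{S}')^{\perp}$. We have
\begin{equation}\label{eq:perp}
(\mathcal{S}')^{\perp}=\mathcal{L},
\end{equation}
because this holds for $U=I$ and conjugation preserves commutation. The dual code has the same encoder, with $K$ replaced by its complement. This exchanges $\mathcal{L}$ and $\mathcal{S}'$.

\section{Dual Repetition and Accumulator Codes}\label{sec:dual}

\subsection{The Dual of a Code with One Information Qubit}

Let $n\geq2$. A Clifford encoder $U$ defines an $[[n,1,d;n-1]]$ code, with $K=\{1\}$, and its dual $[[n,n-1,d';1]]$ code, with $K=\{2,\ldots,n\}$. Every code of either type arises in this way after its inputs are renumbered. Put
\[
g=UZ_1U^\dagger,\qquad h=UX_1U^\dagger,\qquad\text{so that}\quad gh=-hg .
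\]
The group $\{I,g,h,gh\}$ is the logical group of the first code and the simplified stabilizer group of the second. By (\ref{eq:perp}) and the definition of distance,
\begin{align}
d&=\min\{\wt{g},\wt{h},\wt{gh}\},\label{eq:d}\\
d'&=\min\{\wt{E}: E\neq I \text{ is a Pauli operator commuting with } g \text{ and } h\}.\label{eq:dd}
\end{align}

\subsection{An Encoder for Every Length}

\begin{theorem}\label{thm:exist}
For every $n\geq2$ there is a Clifford encoder with $(d,d')=(n,2)$ if $n$ is odd, and with $(d,d')=(n-1,1)$ if $n$ is even.
\end{theorem}

\begin{proof}
Apply a CNOT gate from qubit $1$ to each other qubit, and then a CNOT gate from each other qubit to qubit $1$. A CNOT from $a$ to $b$ sends $X_a$ to $X_aX_b$ and $Z_b$ to $Z_aZ_b$, and it fixes $Z_a$ and $X_b$. The two rounds therefore act as
\[
Z_1\mapsto Z_1\mapsto Z_1Z_2\cdots Z_n=g,
\qquad
X_1\mapsto X_1X_2\cdots X_n\mapsto (X_1)^{n}X_2\cdots X_n=h .
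\]

For odd $n$, the operators $g,h,gh$ are $Z^{\otimes n},X^{\otimes n},Y^{\otimes n}$, so $d=n$. No Pauli operator of weight one commutes with both $g$ and $h$, but $Z_1Z_2$ does, so $d'=2$.

For even $n$, they are $Z^{\otimes n}$, $I\otimes X^{\otimes (n-1)}$, and $Z\otimes Y^{\otimes (n-1)}$, so $d=n-1$. Since $Z_1$ commutes with $g$ and $h$, we have $d'=1$.
\end{proof}

Up to the order of the qubits, these are the logical operators given in Ref.~\cite{LBW14}, where they are produced by a different CNOT circuit.

\section{Bounds on the Minimum Distance}

\subsection{Optimality for Clifford Encoders}\label{sec:clifford}

The next statement combines Theorems 4 and 5 of Ref.~\cite{LBW14}.

\begin{theorem}\label{thm:even}
If $n$ is even, every Clifford encoder has $d\leq n-1$ and $d'=1$. Hence neither an $[[n,1,n;n-1]]$ nor an $[[n,n-1,2;1]]$ EAQEC code exists for even $n$.
\end{theorem}

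\begin{proof}
The factors $g^{(j)}$ and $h^{(j)}$ commute for some $j$, since otherwise $gh=(-1)^nhg=hg$. Both of them then lie in $\{I,P\}$ for a single $P\in\{X,Y,Z\}$. Thus $P_j$ commutes with $g$ and $h$, and $d'=1$ by (\ref{eq:dd}). Moreover, one of $g^{(j)}$, $h^{(j)}$, and $g^{(j)}h^{(j)}$ equals $I$, so $d\leq n-1$ by (\ref{eq:d}).
\end{proof}

\begin{corollary}[Lai, Brun, and Wilde]\label{cor:main}
For every $n\geq 2$, the dual codes in (\ref{eq:main}) exist and are optimal among codes with Clifford encoders.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:exist} gives the codes, and Theorem~\ref{thm:even} gives optimality for even $n$. For odd $n$ we need $d\leq n$, which is clear, and $d'\leq2$. There are only four ways to commute or anticommute with $g$ and $h$, so two of the six operators $X_1,Y_1,Z_1,X_2,Y_2,Z_2$ do so in the same way. Their product has weight one or two and commutes with $g$ and $h$.
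\end{proof}

\begin{remark}\label{rem:compare}
The shortest route that we know through earlier results starts from the congruence of Calderbank, Rains, Shor, and Sloane \cite[Eq.~(7)]{CRSS98}. It says that $\wt{g}+\wt{h}+\wt{gh}$ is odd exactly when $g$ and $h$ anticommute, and so it excludes $d=n$ for even $n$. The MacWilliams identity \cite[Theorem 5]{CRSS98} then shows that $\langle g,h\rangle^\perp$ has $3n-\wt{g}-\wt{h}-\wt{gh}$ elements of weight one, which excludes $d'=2$. The proof of Theorem~\ref{thm:even} dispenses with both identities. It uses only the multiplication rules of the Pauli matrices, and it exhibits an undetectable error for each code.
\end{remark}

\subsection{Optimality for Arbitrary Unitary Encoders}\label{sec:unitary}

Now let $U$ be any unitary on $n$ qubits, with information on the inputs in $K$ and ebits on the other $c$ inputs. The encoding isometry is $W|\phi\rangle=(U\otimes I)|\phi\rangle|\Phi_+\rangle^{\otimes c}$. As usual \cite{KL97,LA18}, a Pauli error $E$ on the channel qubits is \emph{detectable} if $W^\dagger(E\otimes I)W$ is a scalar, and the distance is the least weight of an undetectable Pauli error.

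The operator $W^\dagger(E\otimes I)W$ is $2^{-c}$ times the partial trace of $U^\dagger EU$ over the ebit inputs. It is a scalar exactly when its trace against every nonidentity Pauli operator vanishes. Therefore $E$ is detectable if and only if
\begin{equation}\label{eq:detect}
\Tr(E\,UMU^\dagger)=0\quad\text{for every Pauli operator $M\neq I$ supported on $K$.}
\end{equation}
In other words, the undetectable errors are the terms in the Pauli expansions of these operators $UMU^\dagger$. For Clifford $U$ this recovers the distance of Section~\ref{sec:prelim}. We again write $d$ and $d'$ for the distances with $K=\{1\}$ and $K=\{2,\ldots,n\}$. Both lie between $1$ and $n$, since each $UMU^\dagger$ is nonzero and traceless.

\begin{theorem}\label{thm:unitary}
Every unitary encoder on $n\geq2$ qubits has $d'\leq2$. If $n$ is even, it has $d\leq n-1$ and $d'=1$. Thus the codes in (\ref{eq:main}) are optimal among all codes with such encoders.
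\end{theorem}

\begin{proof}
The linear map $\Theta(A)=Y^{\otimes n}A^{T}Y^{\otimes n}$ satisfies $\Theta(AB)=\Theta(B)\Theta(A)$, and it multiplies a Pauli operator $E$ by $(-1)^{\wt{E}}$. Suppose that $n$ is even and $d=n$. By (\ref{eq:detect}), the operators $g=UZ_1U^\dagger$, $h=UX_1U^\dagger$, and $gh=iUY_1U^\dagger$ are linear combinations of Pauli operators of weight $n$, so $\Theta$ fixes all three. Then
\[
gh=\Theta(gh)=\Theta(h)\Theta(g)=hg,
\]
which is false. Hence $d\leq n-1$ for even $n$.

For the dual code, consider the pure state $|\Psi\rangle=(U\otimes I)|\Phi_+\rangle^{\otimes n}$ of the $n$ outputs and $n$ reference qubits $R_1,\ldots,R_n$. For Pauli operators $E$ and $M$ we have $M^T=\pm M$ and
\begin{equation}\label{eq:choi}
\langle\Psi|E\otimes M^T|\Psi\rangle=2^{-n}\Tr(E\,UMU^\dagger).
\end{equation}
Let $J$ be a set of fewer than $d'$ outputs. Every nonidentity Pauli operator on $J\cup\{R_2,\ldots,R_n\}$ has expectation zero, by (\ref{eq:detect}) when $M\neq I$ and by $\Tr E=0$ when $M=I$. These $|J|+n-1$ qubits are therefore maximally mixed. The two parts of a pure state have the same nonzero spectrum, so a maximally mixed part of $|\Psi\rangle$ has at most $n$ qubits. This gives $|J|\leq1$, and hence $d'\leq2$.

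If $d'=2$, take $J=\{j\}$. The complementary $n$ qubits, namely $R_1$ and the outputs other than $j$, are then maximally mixed as well. By (\ref{eq:choi}) and (\ref{eq:detect}), the code with $K=\{1\}$ detects every $E$ with $E^{(j)}=I$. Since $j$ is arbitrary, $d=n$, and so $n$ is odd by the first paragraph.
\end{proof}

\begin{remark}
The tools in this proof are standard, and parts of its conclusion are known. The map $\Theta$ is the spin flip behind the shadow enumerators of Rains \cite{Rains99a}, and our use of it is a form of the parity rule of Huber, G\"uhne, and Siewert \cite{HGS17}. The case $n=2$ is the theorem of Higuchi and Sudbery that no four-qubit state is maximally entangled across every cut \cite{HS00}; Ref.~\cite{HS25} collects several proofs. The statement $d'=1$ also follows from Rains's bound on distance-two codes of odd length \cite{Rains99b}, by counting Bob's qubit as a channel qubit. A related parity restriction for general encodings of one qubit into single-qubit shares appears in Ref.~\cite[Lemma III.1]{EC26}.
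\end{remark}

\section{Discussion}\label{sec:discussion}

A maximal-entanglement stabilizer code with one information qubit and its dual are both described by one anticommuting pair of Pauli operators. At even length the pair commutes on some qubit. One logical operator of the first code misses that qubit, and one logical operator of the dual code is supported on it alone. This accounts for the observation in Ref.~\cite{LBW14} that its two nonexistence proofs arrive at the same matrix: that matrix describes a pair that anticommutes on every qubit.

The argument is special to a single pair. With $k\geq2$ information qubits, the symplectic form on the logical group is still a sum of $n$ single-qubit forms, but one qubit need no longer decide the distance. It would be interesting to know which other nonexistence results for maximal-entanglement codes, such as those in Refs.~\cite{LA18,LRGL25}, have equally short proofs from this decomposition.

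\begin{thebibliography}{99}

\bibitem{BDM06} T.~A. Brun, I.~Devetak, and M.-H. Hsieh, Correcting quantum errors with entanglement, Science \textbf{314}, 436--439 (2006).

\bibitem{CRSS98} A.~R. Calderbank, E.~M. Rains, P.~W. Shor, and N.~J.~A. Sloane, Quantum error correction via codes over GF(4), IEEE Trans. Inf. Theory \textbf{44}, 1369--1387 (1998). arXiv:quant-ph/9608006.

\bibitem{Got97} D.~Gottesman, Stabilizer codes and quantum error correction, Ph.D. thesis, California Institute of Technology (1997). arXiv:quant-ph/9705052.

\bibitem{HS00} A.~Higuchi and A.~Sudbery, How entangled can two couples get?, Phys. Lett. A \textbf{273}, 213--217 (2000).

\bibitem{HGS17} F.~Huber, O.~G\"uhne, and J.~Siewert, Absolutely maximally entangled states of seven qubits do not exist, Phys. Rev. Lett. \textbf{118}, 200502 (2017).

\bibitem{HS25} F.~Huber and J.~Siewert, On two maximally entangled couples, arXiv:2506.21282 (2025).

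\bibitem{KL97} E.~Knill and R.~Laflamme, Theory of quantum error-correcting codes, Phys. Rev. A \textbf{55}, 900--911 (1997).

\bibitem{LA18} C.-Y. Lai and A.~Ashikhmin, Linear programming bounds for entanglement-assisted quantum error-correcting codes by split weight enumerators, IEEE Trans. Inf. Theory \textbf{64}, 622--639 (2018). arXiv:1602.00413.

\bibitem{LB13} C.-Y. Lai and T.~A. Brun, Entanglement increases the error-correcting ability of quantum error-correcting codes, Phys. Rev. A \textbf{88}, 012320 (2013). arXiv:1008.2598.

\bibitem{LBW13} C.-Y. Lai, T.~A. Brun, and M.~M. Wilde, Duality in entanglement-assisted quantum error correction, IEEE Trans. Inf. Theory \textbf{59}, 4020--4024 (2013). arXiv:1302.4150.

\bibitem{LBW14} C.-Y. Lai, T.~A. Brun, and M.~M. Wilde, Dualities and identities for entanglement-assisted quantum codes, Quantum Inf. Process. \textbf{13}, 957--990 (2014). arXiv:1010.5506.

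\bibitem{LRGL25} R.~Li, Y.~Ren, C.~Guan, and Y.~Liu, Geometry of the symplectic group and optimal EAQECC codes, arXiv:2501.15465 (2025).

\bibitem{EC26} \emph{Perfect quantum encrypted cloning: Share dimension and Clifford realizations}, preprint, arXiv:2612.49666.

\bibitem{Rains99a} E.~M. Rains, Quantum shadow enumerators, IEEE Trans. Inf. Theory \textbf{45}, 2361--2366 (1999).

\bibitem{Rains99b} E.~M. Rains, Quantum codes of minimum distance two, IEEE Trans. Inf. Theory \textbf{45}, 266--271 (1999). arXiv:quant-ph/9704043.

\bibitem{Shor95} P.~W. Shor, Scheme for reducing decoherence in quantum computer memory, Phys. Rev. A \textbf{52}, R2493--R2496 (1995).

\bibitem{WB08} M.~M. Wilde and T.~A. Brun, Optimal entanglement formulas for entanglement-assisted quantum coding, Phys. Rev. A \textbf{77}, 064302 (2008).

\end{thebibliography}

\end{document}
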